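\documentclass[a4paper,10pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\q}[1]{\vert #1 \rangle}
\newcommand{\qd}[1]{\langle #1 \vert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bid}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1:} \itshape}{\par\medskip}
\newenvironment{pf}{\par\underline{Proof:} }{\hfill$\square$\par\medskip}

\title{\LARGE\bf Strict contraction metrics and worst-case convergence rates for finite-dimensional Lindblad equations with prescribed decoherence channels}
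\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rouchon and Sarlette computed how the Petz metrics decrease along a Lindblad equation, and deduced that photon loss makes a full-rank equilibrium of a truncated oscillator globally attractive. We obtain a contraction that is strict and uniform, and that needs no assumption on the equilibrium. In finite dimension, fix decoherence channels which have no two orthogonal nonzero common invariant subspaces. Allow any time-dependent Hamiltonian and any further channels, provided the squared Hilbert--Schmidt norms of all channels sum to at most $K$. We prove that the $\chi^2$ metric, weighted by a power of the determinant, contracts at one positive rate under all these equations. This gives a strict Lyapunov function for steady states of any rank. As $K\to\infty$, the best such weight gives the worst-case convergence rate within a factor $2$, and this rate is of order $K^{1-\ell}$ for an integer $\ell$ determined by the channels. For photon loss at rate $\kappa$ with a fixed cutoff $\bar n\ge2$, the worst-case rate is asymptotic to $\bar n!\,(\bar n-1)^{\bar n-1}\kappa^{\bar n}K^{1-\bar n}$. For this channel we also characterize the Petz metrics that such a weight makes uniformly strict.
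\end{abstract}

\section{Introduction}\label{sec:1}

In reservoir engineering one usually knows some decoherence channels well, while the Hamiltonian and the other channels are uncertain or vary in time. One would like to certify convergence from the known channels alone. The classical algebraic criteria \cite{Spohn,Frigerio} and the later structure theory \cite{BN,SW} decide uniqueness of the steady state for a constant generator, without giving a rate. Contraction analysis \cite{LS} looks for a metric in which neighboring trajectories approach each other. Rouchon and Sarlette \cite{RS} followed this route with the monotone metrics of Petz \cite{Petz}. Their Theorem IV.1 gives the nonpositive time derivative of these metrics. Their Theorem V.5 concludes that a truncated oscillator with photon loss converges, if it has a full-rank equilibrium. They obtain no rate, and they ask how to treat steady states of partial rank.

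The closest recent work is by Wolff, Malz and Trivedi \cite{WMT}. They prove that a fixed dissipator contracts the trace distance exponentially, at a rate independent of the time-dependent Hamiltonian, if and only if its channels have no two orthogonal nonzero common invariant subspaces. They note that the rates from their proof fall very quickly with the dimension, and they leave the optimal rates open.

\emph{Under that same condition, in finite dimension, we construct a Riemannian metric that contracts strictly at every instant, for all Hamiltonians and all additional channels up to a total strength $K$. We show that it gives the worst-case rate within a factor $2$ as $K\to\infty$.} The metric is the quantum $\chi^2$ metric times a power of $\det\rho$. It yields a Lyapunov function that depends only on the eigenvalues of $\rho-\rho_\infty$, whatever the rank of $\rho_\infty$. We find the exact order of the worst-case rate in $K$. For the truncated oscillator with at least three levels we also find its leading constant. Our lower bounds on the rate hold for every $K$. The matching upper bounds use additional channels, so we do not determine the optimal rate when only the Hamiltonian may vary.

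Several ingredients have precedents. Bounding $\chi^2$ contraction by the gap of a reversible process goes back to Fill \cite{Fill}, and to Temme et al.\ \cite{TKRWV} for Kraus maps. The reversible generator that appears below is the continuous Petz recovery of Kwon, Mukherjee and Kim \cite{KMK}. Our factor $2$ is an analogue, for convergence rates, of the Barnum--Knill theorem on near-optimal recovery \cite{BK}. Combining a drift inequality with a local contraction in one weighted metric is the method of Hairer and Mattingly \cite{HM}. Autonomous error correction is known to suppress logical errors by a power of the engineered dissipation \cite{Leb,Sht}, and our slowly converging examples use the population hierarchy described in \cite{Leb}. The converse statements in those two papers concern time-independent recovery of a given code.

Section \ref{sec:2} defines the class of equations. Section \ref{sec:3} computes the derivatives of the metrics and of the determinant. The main results are in Section \ref{sec:4}, and Section \ref{sec:5} sharpens them for photon loss.

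\section{Dynamics with prescribed decoherence channels}\label{sec:2}

The Hilbert space has dimension $d$, with $2\le d<\infty$. A state is a density operator. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms, and we set $\cD[L](X)=LXL^\dagger-\frac12(L^\dagger LX+XL^\dagger L)$. Fix a finite family of \emph{prescribed channels} $L_k$, not all zero, and put
\[
\cD=\sum_k\cD[L_k],\qquad \cJ(X)=\sum_kL_kXL_k^\dagger,\qquad
K_0=\sum_k\|L_k\|_2^2,\qquad \nu=\Big\|\sum_kL_k^\dagger L_k\Big\| .
\]
Note that $\nu\le K_0\le d\nu$.

\begin{stmt}{Definition II.1}
For $K\ge K_0$, a Lindblad equation is $K$-admissible if it has the form
\begin{equation}\label{eq:lind}
\tfrac{d}{dt}\rho=\cL_t(\rho)=-\mathrm{i}[H(t),\rho]+\cD(\rho)+\sum_l\cD[M_l(t)](\rho),
\qquad K_0+\sum_l\|M_l(t)\|_2^2\le K,
\end{equation}
where $H=H^\dagger$ and the finitely many $M_l$ are measurable and locally bounded. The worst-case rate $\gamma(K)$ is the supremum of all $\gamma\geq 0$ for which some constant $C$ satisfies
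\[
\|X(t)\|_1\le Ce^{-\gamma t}\|X(0)\|_1\qquad(t\ge0)
\]
for every traceless Hermitian solution $X$ of every $K$-admissible equation.
\end{stmt}

There is no uniform bound on the size or speed of $H$. The case $K=K_0$ is the setting of \cite{WMT}. A traceless Hermitian solution represents either a tangent vector or the difference of two trajectories. Time derivatives are understood almost everywhere.

For a vector $\psi$, let $E_n(\psi)$ be the span of the vectors $L_{k_1}\cdots L_{k_j}\psi$ with $0\le j\le n$.

\begin{stmt}{Definition II.2}
The depth $\ell$ of the prescribed channels is the least $n$ for which no nonzero vectors $\psi,\phi$ satisfy $E_n(\psi)\perp E_n(\phi)$. If there is no such $n$, then $\ell=\infty$.
\end{stmt}

Always $\ell\ge1$. The spaces $E_n(\psi)$ grow strictly until they are invariant under all $L_k$, so $E_{d-1}(\psi)$ is invariant. Hence $\ell<\infty$ is exactly the condition of \cite{WMT}, and in that case $\ell\le d-1$.

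To quantify this condition, define the overlap of $Y,Z\ge0$ by
\[
\ov(Y,Z)=\min_{0\le P\le\bid}\Tr\big(PY+(\bid-P)Z\big)=\tfrac12\big(\Tr Y+\Tr Z-\|Y-Z\|_1\big).
\]
It is nondecreasing in each argument and jointly homogeneous of degree one. It vanishes exactly when the supports are orthogonal. For $\ell<\infty$ set
\begin{equation}\label{eq:eta}
\cN=\sum_{n=0}^{\ell}\nu^{-n}\cJ^n,\qquad \eta=\min_{\rho,\sigma\ \text{states}}\ov\big(\cN(\rho),\cN(\sigma)\big).
\end{equation}
The support of $\cN(\rho)$ contains $E_\ell(\psi)$ for each $\psi$ in the support of $\rho$. So $\eta>0$ by compactness.

\section{Contractive metrics and their dissipation}\label{sec:3}

We use the parameterization of the Petz metrics from \cite{RS}. Let $m$ be a nonzero finite positive measure on $[0,1]$. For a full-rank state $\rho$ and a Hermitian $X$, let $\omega_s$ solve $s\,\omega_s\rho+\rho\,\omega_s=X$. In an eigenbasis of $\rho$, with eigenvalues $p_i$, this means $(\omega_s)_{ij}=X_{ij}/(p_i+sp_j)$. The associated metric is
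\begin{equation}\label{eq:petz}
g^m_\rho(X)=\int\Tr(X\omega_s)\,m(ds)=\sum_{i,j}|X_{ij}|^2\,\frac{f(p_i/p_j)}{p_j},
\qquad f(x)=\frac12\int\Big(\frac1{sx+1}+\frac1{s+x}\Big)m(ds).
\end{equation}
No Kraus map increases it \cite{Petz}. Put $\cE_\rho(A)=\sum_k\|[A,L_k]\rho^{1/2}\|_2^2$.

\begin{stmt}{Proposition III.1 {\normalfont(\cite[Theorem IV.1]{RS})}}
If $\rho>0$ and $X$ both solve \eqref{eq:lind}, then
\begin{equation}\label{eq:RS}
\tfrac{d}{dt}g^m_\rho(X)\le-\int\big(s\,\cE_\rho(\omega_s)+\cE_\rho(\omega_s^\dagger)\big)\,m(ds),
\end{equation}
with equality if all $M_l$ vanish.
\end{stmt}

\begin{pf}
The number $\Tr(X\omega_s)$ is the maximum over $\omega$ of $2\operatorname{Re}\Tr(X\omega)-\Tr\rho(s\,\omega^\dagger\omega+\omega\omega^\dagger)$, attained at $\omega_s$. We may therefore differentiate this expression with $\omega=\omega_s$ held fixed. Move $\cL_t$ to its adjoint and use
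\[
\cL_t^*(A^\dagger A)=\cL_t^*(A)^\dagger A+A^\dagger\cL_t^*(A)+\sum_L[A,L]^\dagger[A,L],
\]
where $L$ runs over the $L_k$ and the $M_l$. The terms containing $\cL_t^*(\omega_s)$ or its adjoint form a first variation at the maximum, so they cancel. The commutators give \eqref{eq:RS}.
\end{pf}

We shall often use commuting pairs. Given an orthonormal basis $(e_i)$, write $r_{ij}=\sum_k|\qd{e_i}L_k\q{e_j}|^2$. If $\rho=\operatorname{diag}(p_i)$ and $X=\operatorname{diag}(p_iu_i)$, then $\omega_s=\operatorname{diag}(u_i)/(1+s)$. So for every metric normalized by $f(1)=1$, the value and the derivative along $\cD$ are
\begin{equation}\label{eq:comm}
g^m_\rho(X)=\sum_ip_iu_i^2,\qquad \tfrac{d}{dt}g^m_\rho(X)=-Q,\quad\text{where } Q=\sum_{i,j}r_{ij}\,p_j\,(u_i-u_j)^2 .
\end{equation}

Our main tool is the $\chi^2$ metric, for which $m(ds)=\frac2\pi s^{-1/2}ds$ and $f(x)=x^{-1/2}$. We write it without a superscript:
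\[
g_\rho(X,Y)=\Tr\big(X\rho^{-1/2}Y\rho^{-1/2}\big),\qquad g_\rho(X)=g_\rho(X,X).
\]
Its dissipation is itself described by a Lindblad generator, the one introduced in \cite{KMK} to hold $\rho$ fixed against the noise $\cD$. Define the reversed channels and their \emph{cost} by
\[
\hat L_k=\rho^{1/2}L_k^\dagger\rho^{-1/2},\qquad
c(\rho)=\sum_k\|\hat L_k\|_2^2=\Tr\big(\rho^{-1}\cJ(\rho)\big)=\sum_{i,j}r_{ij}\frac{p_j}{p_i},
\]
where the last expression refers to an eigenbasis of $\rho$.

\begin{stmt}{Lemma III.2}
For each full-rank state $\rho$ there is a Lindblad generator $\cR_\rho$, with channels $L_k$ and $\hat L_k$, which is self-adjoint for $g_\rho$ and satisfies $\cR_\rho(\rho)=0$. Along \eqref{eq:lind},
\[
\tfrac{d}{dt}g_\rho(X)\le g_\rho(X,\cR_\rho X),
\]
with equality if all $M_l$ vanish.
\end{stmt}

\begin{pf}
Let $S=\rho^{1/2}$, and let $T=T^\dagger$ solve $TS+ST=\cD(\rho)$. Put $\Gamma(U)=SUS$ and $\Gamma'(U)=TUS+SUT$, so that $g_\rho(X,Y)=\Tr(X\,\Gamma^{-1}Y)$. Define
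\[
\cR_\rho=\cD+\Gamma\cD^*\Gamma^{-1}-\Gamma'\Gamma^{-1}.
\]
The map $\cR_\rho\Gamma=\cD\Gamma+\Gamma\cD^*-\Gamma'$ is self-adjoint for the Hilbert--Schmidt product and annihilates $\bid$. Thus $\cR_\rho$ is self-adjoint for $g_\rho$ and annihilates $\rho$. It follows that $\Tr\cR_\rho(X)=g_\rho(\rho,\cR_\rho X)=0$.

Expanding the definition gives $\cR_\rho(X)=AX+XA^\dagger+\sum_k(L_kXL_k^\dagger+\hat L_kX\hat L_k^\dagger)$ for some operator $A$. The vanishing trace forces $A+A^\dagger=-\sum_k(L_k^\dagger L_k+\hat L_k^\dagger\hat L_k)$, which is the Lindblad form.

Along $\cD$ we have $\frac{d}{dt}S=T$. With $U=\Gamma^{-1}X$ this gives
\[
\tfrac{d}{dt}g_\rho(X)=2\Tr(U\,\cD X)-\Tr(U\,\Gamma'U)=g_\rho(X,\cR_\rho X).
\]
By Proposition III.1, $H$ contributes zero and the $M_l$ contribute nonpositive terms.
\end{pf}

Let $\lambda(\rho)\ge0$ be the smallest eigenvalue of $-\cR_\rho$ on traceless Hermitian operators. It is the instantaneous contraction rate of $g$ at $\rho$ along $\cD$. It can be arbitrarily small where the cost is large. The next lemma shows that the determinant grows at such states.

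\begin{stmt}{Lemma III.3}
For a $K$-admissible equation and a full-rank state $\rho$,
\begin{equation}\label{eq:det}
\tfrac{d}{dt}\log\det\rho=\Tr\big(\rho^{-1}\cL_t(\rho)\big)\ge c(\rho)-K .
\end{equation}
In particular, full rank is preserved in time.
\end{stmt}

\begin{pf}
The Hamiltonian contributes zero. A channel $L$ contributes $\Tr(\rho^{-1}L\rho L^\dagger)-\|L\|_2^2$. For the $M_l$ we drop the first term, which is nonnegative.
\end{pf}

\section{Strict contraction and Lyapunov functions for any rank}\label{sec:4}

For $\theta\ge0$ define the weighted metric
\[
\|X\|_{\theta,\rho}^2=\det(d\rho)^{-\theta}\,g_\rho(X).
\]
Here $d\rho$ is $d$ times $\rho$, so the weight is at least $1$. Since $c(\bid/d)=K_0$, we may define, for $B\ge K_0$,
\[
\Lambda(B)=\inf\{\lambda(\rho)\,:\,\rho\text{ a full-rank state},\ c(\rho)\le B\}.
\]
This nonincreasing function depends only on the prescribed channels. Theorem IV.3 will show that it is positive when the depth is finite.

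\begin{stmt}{Theorem IV.1}
Let $K\ge K_0$ and $\theta\ge0$. If a full-rank state $\rho$ and a traceless Hermitian $X$ follow the same $K$-admissible equation, then
\begin{equation}\label{eq:main}
\tfrac{d}{dt}\|X\|_{\theta,\rho}^2\le-\beta_\theta(K)\,\|X\|_{\theta,\rho}^2,
\qquad\beta_\theta(K)=\inf_{\sigma}\big[\lambda(\sigma)+\theta\,(c(\sigma)-K)\big],
\end{equation}
where $\sigma$ ranges over the full-rank states. The choice $\theta_K=\Lambda(2K)/(2K)$ satisfies $\beta_{\theta_K}(K)\ge\frac12\Lambda(2K)$ and $\theta_Kd\le\frac43$.
\end{stmt}

\begin{pf}
Inequality \eqref{eq:main} follows from Lemmas III.2 and III.3 by the product rule. Take $\theta=\theta_K$. If $c(\sigma)\le2K$, the bracket is at least $\Lambda(2K)-\theta K=\frac12\Lambda(2K)$. If $c(\sigma)>2K$, it is at least $\theta K=\frac12\Lambda(2K)$.

As a linear map, $\cD[L]$ has trace $|\Tr L|^2-d\|L\|_2^2$, and a Hamiltonian term has trace zero. So the $d^2-1$ eigenvalues of $-\cR_{\bid/d}$ on traceless operators sum to at most $2dK_0$. Hence $\Lambda(2K)\le2dK_0/(d^2-1)$, and $\theta_Kd\le d^2/(d^2-1)\le\frac43$.
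\end{pf}

In \cite{RS} the base point of the metric is the equilibrium, which must then have full rank. Since \eqref{eq:main} holds at every base point, we can instead minimize over it:
\[
V_\theta(X)=\inf_{\rho}\|X\|_{\theta,\rho}^2 .
\]

\begin{stmt}{Corollary IV.2}
Let $X$ be traceless and Hermitian, with eigenvalues $x_i$. Then
\begin{equation}\label{eq:V}
V_\theta(X)=\inf_{p_i>0,\ \sum p_i=1}\ \prod_i(dp_i)^{-\theta}\sum_i\frac{x_i^2}{p_i},
\qquad \|X\|_1^2\le V_\theta(X)\le2^{1+\theta d}\|X\|_1^2 .
\end{equation}
For $\theta>0$ the infimum is attained and $V_\theta$ is locally Lipschitz. Along every $K$-admissible equation, $V_\theta(X(t))\le e^{-\beta_\theta(K)t}V_\theta(X(0))$. In particular, any two trajectories of states, of any rank, satisfy
\begin{equation}\label{eq:trace}
\|\rho(t)-\sigma(t)\|_1\le3\,e^{-\Lambda(2K)t/4}\,\|\rho(0)-\sigma(0)\|_1 .
\end{equation}
If $\Lambda(2K)>0$ and $\rho_\infty$ is a steady state, then $\rho\mapsto V_{\theta_K}(\rho-\rho_\infty)$ is a strict Lyapunov function on the whole state space.
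\end{stmt}

\begin{pf}
Deleting the off-diagonal entries in an eigenbasis of $X$ is a Kraus map that fixes $X$. It does not increase $g$, and by Hadamard's inequality it does not decrease $\det\rho$. This proves the formula in \eqref{eq:V}.

The lower bound follows from Cauchy--Schwarz. For the upper bound take $p_i=\frac12(|x_i|/\|X\|_1+1/d)$. These estimates also show that only states with weight at most $2^{1+\theta d}$ matter in the infimum. For $\theta>0$ they form a compact set of full-rank states, independent of $X$. This gives attainment and the Lipschitz property.

For any full-rank $\rho(0)$, Theorem IV.1 gives
\[
V_\theta(X(t))\le\|X(t)\|^2_{\theta,\rho(t)}\le e^{-\beta_\theta(K)t}\|X(0)\|^2_{\theta,\rho(0)} .
\]
Take the infimum over $\rho(0)$. With $\theta=\theta_K$ we get \eqref{eq:trace}, because $2^{7/6}<3$.
\end{pf}

We now estimate $\Lambda$ from both sides.

\begin{stmt}{Theorem IV.3}
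If $\ell<\infty$, then for all $B\ge K_0$,
\begin{equation}\label{eq:depth}
\frac{\eta\nu}{6d}\Big(\frac{\nu}{3B}\Big)^{\ell-1}\le\Lambda(B)\le dK_0\Big(\frac{K_0}{B}\Big)^{\ell-1}.
\end{equation}
If $\ell=\infty$, then $\Lambda(B)=0$ for all $B>K_0$.
\end{stmt}

\begin{pf}
\emph{Lower bound.} Let $\tau$ be a full-rank state with $c(\tau)\le B$, and write $\cR=\cR_\tau$ and $\lambda=\lambda(\tau)$. The generator $\cR$ is $2B$-admissible. Choose a traceless Hermitian $X$ with $\cR X=-\lambda X$ and $\|X\|_1=2$. Its positive and negative parts $X_\pm$ are states.

Put $\mu=B/d$. The map $\mu(\mu-\cR)^{-1}=\int_0^\infty\mu e^{-\mu t}e^{t\cR}dt$ is a Kraus map that fixes $\tau$. So for $0<\varepsilon<1$,
\[
\rho_\pm=\mu(\mu-\cR)^{-1}\big((1-\varepsilon)X_\pm+\varepsilon\tau\big)
\]
are full-rank states, and they satisfy $\cR(\rho_\pm)\le\mu\rho_\pm$. By \eqref{eq:det}, $c(\rho_\pm)\le2B+\mu d=3B$.

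For any full-rank $\rho$, the positive operator $\rho^{-1/2}\cJ(\rho)\rho^{-1/2}$ has trace $c(\rho)$, so $\cJ(\rho)\le c(\rho)\rho$. Iterating this and using $3B/\nu\ge3$, we get $\cN(\rho_\pm)\le2(3B/\nu)^\ell\rho_\pm$. Therefore
\[
\eta\le2(3B/\nu)^\ell\ov(\rho_+,\rho_-).
\]
On the other hand, $\rho_+-\rho_-=(1-\varepsilon)\frac{\mu}{\mu+\lambda}X$. As $\varepsilon\to0$, the overlap $\ov(\rho_+,\rho_-)$ thus tends to $\lambda/(\mu+\lambda)\le\lambda/\mu$. Hence $\lambda\ge\frac{\eta B}{2d}(\nu/3B)^\ell$, which is the lower bound.

\emph{Upper bound.} Let $n$ be an integer with $1\le n\le\ell$. Choose unit vectors with $E_{n-1}(\psi)\perp E_{n-1}(\phi)$. Take orthonormal bases adapted to the two flags $E_0\subseteq\dots\subseteq E_{n-1}$, and complete their union to a basis of the whole space. The \emph{level} of a basis vector is the index at which it first appears in its flag. The completing vectors have level $n$.

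Put $R=B/K_0$ and let $\rho$ be diagonal with $p_i=R^{-\text{level}(i)}/Z$, where $Z\le d$ is the normalization. The $r_{ij}$ sum to $K_0$, and they vanish unless $\text{level}(i)\le\text{level}(j)+1$. So $c(\rho)\le RK_0=B$.

Let $u$ be the indicator of the basis vectors in $E_{n-1}(\psi)$, minus its mean under $p$. Both $\psi$ and $\phi$ have weight $1/Z$, so $\sum_i p_iu_i^2\ge Z^{-2}$. A vector of level at most $n-2$ is mapped by each $L_k$ into its own flag. Thus only indices $j$ of level at least $n-1$ contribute to $Q$, and $Q\le K_0R^{1-n}/Z$. By \eqref{eq:comm}, $\lambda(\rho)\le dK_0R^{1-n}$. Take $n=\ell$, or let $n\to\infty$ if $\ell=\infty$.
\end{pf}

The test pairs in this proof commute, so they apply to all Petz metrics. Letting $B\to\infty$ shows that \emph{for $\ell\ge2$, no unweighted Petz metric has a positive instantaneous contraction rate that is uniform over the full-rank states.} For $\ell=1$, \eqref{eq:depth} shows that the unweighted $\chi^2$ metric does have one.

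When $\ell<\infty$ and only the Hamiltonian varies, \eqref{eq:trace}, \eqref{eq:depth} and $K_0\le d\nu$ give the explicit bound
\[
\gamma(K_0)\ge\tfrac14\,\eta\,\nu\,(6d)^{-\ell}.
\]
For families of channels with bounded depth and with $\eta\nu$ at least inverse polynomial in $d$, this rate is at least inverse polynomial in $d$.

Because $\cR_\rho$ is itself an admissible generator, the function $\Lambda$ also bounds the rate from above.

\begin{stmt}{Theorem IV.4}
We have
\begin{equation}\label{eq:two}
\tfrac14\Lambda(2K)\le\gamma(K)\le\Lambda(K-K_0),
\end{equation}
the first inequality for $K\ge K_0$ and the second for $K\ge2K_0$. If $\ell<\infty$, then $C_*=\lim_{B\to\infty}B^{\ell-1}\Lambda(B)$ exists, is finite and positive, and
\begin{equation}\label{eq:asym}
\big(\tfrac12-o(1)\big)\,C_*K^{1-\ell}\le\tfrac12\sup_{\theta\ge0}\beta_\theta(K)\le\gamma(K)\le\big(1+o(1)\big)\,C_*K^{1-\ell}
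\end{equation}
as $K\to\infty$ with the prescribed channels fixed.
\end{stmt}

\begin{pf}
Corollary IV.2 gives $\gamma(K)\ge\frac12\beta_\theta(K)$ for all $\theta\geq 0$, and hence the first inequality in \eqref{eq:two}. If $c(\rho)\le K-K_0$, then $\cR_\rho$ is $K$-admissible and has a nonzero traceless Hermitian solution $e^{-\lambda(\rho)t}X$. This gives the second.

The functions $c$ and $\lambda$ are semialgebraic, and so is $\Lambda$ by the Tarski--Seidenberg theorem. A semialgebraic function of one real variable is eventually monotone \cite[Chapters 2 and 3]{vdD}. By \eqref{eq:depth}, $B^{\ell-1}\Lambda(B)$ therefore has a finite positive limit. The last inequality in \eqref{eq:asym} now follows from \eqref{eq:two}.

For the first, fix $0<C'<C_*$, and choose $B_0\ge K_0$ with $\Lambda(B)\ge C'B^{1-\ell}$ for $B\ge B_0$. Take $\theta=(\ell-1)C'K^{-\ell}$. If $c(\sigma)\ge B_0$, convexity gives
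\[
\lambda(\sigma)\ge C'c(\sigma)^{1-\ell}\ge C'K^{1-\ell}-\theta\,(c(\sigma)-K).
\]
If $c(\sigma)<B_0$, the bracket in \eqref{eq:main} is at least $C'B_0^{1-\ell}-\theta K$, which is at least $C'K^{1-\ell}$ for large $K$. So $\beta_\theta(K)\ge C'K^{1-\ell}$ for large $K$.
\end{pf}

Thus, for finite depth and large $K$, arbitrary time-dependent control can lower the convergence rate by at most a factor $2+o(1)$ compared with the best constant generator $\cR_\rho$.

Both ends of \eqref{eq:asym} occur. For $d=2$, let the $L_k$ be the three Pauli matrices divided by $2$, so that $\cD X=-X$ on traceless operators. In the eigenbasis of $\rho$, which is constant along $\cD$, we have $g_\rho(X)=X_{00}^2/\det\rho+2|X_{01}|^2/\sqrt{\det\rho}$. The determinant is nondecreasing, and it is constant at $\bid/2$. Hence $\Lambda\equiv2$ and $\gamma\equiv1$. The next section shows that photon loss attains the upper end.

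\section{Application: a truncated oscillator with photon loss}\label{sec:5}

\subsection{Model}

The Hilbert space is spanned by the Fock states $\q0,\dots,\q{\bar n}$, with $\bar n\ge1$. The annihilation operator is given by $\ba\q n=\sqrt n\,\q{n-1}$. The only prescribed channel is $\sqrt\kappa\,\ba$ with $\kappa>0$, so $K_0=\kappa\bar n(\bar n+1)/2$. Each equation covered by \cite[Theorem V.5]{RS} is $K$-admissible for some $\kappa$ and $K$. For instance, the cat-state reservoir of \cite[Proposition V.4]{RS} has one additional channel $\sqrt{\kappa_c}\,e^{\mathrm{i}\pi\ba^\dagger\ba}\ba$, and $K=(1+\kappa_c/\kappa)K_0$.

\begin{stmt}{Lemma V.1}
The depth is $\ell=\bar n$. If $\bar n\ge2$, the only nonzero vectors with $E_{\bar n-1}(\psi)\perp E_{\bar n-1}(\phi)$ are $\q{\bar n}$ and $\q0$, up to order and scalar factors.
\end{stmt}

\begin{pf}
Call the degree of a nonzero vector the index of its highest nonzero Fock component. If $\psi$ has degree at most $n$, then $\q0\in E_n(\psi)$. So $\ell\le\bar n$, and the pair $\q{\bar n},\q0$ gives equality.

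In a pair as in the statement, one vector, say $\psi$, must therefore have degree $\bar n$. Then $E_{\bar n-1}(\psi)$ has dimension $\bar n$, so $E_{\bar n-1}(\phi)$ has dimension one. Since $\bar n\ge2$, $\phi$ is an eigenvector of $\ba$, hence a multiple of $\q0$. Finally, $\qd0\ba^n\q\psi=0$ for all $n<\bar n$ makes $\psi$ a multiple of $\q{\bar n}$.
\end{pf}

Corollary IV.2 and Theorem IV.3 now give a strict Lyapunov function and an exponential rate for all these equations, with no full-rank hypothesis. For the cat-state reservoir, neither depends on the drive, which may vary in time.

\subsection{The worst-case convergence rate}

For photon loss, $V_\theta$ gives the optimal leading constant, with no factor $2$ lost.

\begin{stmt}{Theorem V.2}
Fix $\kappa>0$ and $\bar n\ge2$. As $K\to\infty$,
\[
\gamma(K)=\big(1+o(1)\big)\,C_{\bar n}K^{1-\bar n},\qquad C_{\bar n}=\bar n!\,(\bar n-1)^{\bar n-1}\kappa^{\bar n}.
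\]
The upper bound is realized by time-independent equations. The lower bound is certified by $V_\theta$ with $\theta=2(\bar n-1)C_{\bar n}K^{-\bar n}$.
\end{stmt}

\begin{pf}
Write $\ell=\bar n$ and $C=C_{\bar n}$.

\emph{Upper bound.} Let $B\ge K_0$ and $0<B'<B$. Take $\rho$ diagonal in the Fock basis, with $\kappa jp_j/p_{j-1}=B'/(\ell-1)$ for $2\le j\le\ell$, and let $p_0\to1$. Eventually $c(\rho)=B'+\kappa p_1/p_0\le B$. Using the centered indicator of the vacuum in \eqref{eq:comm} gives
\[
\lambda(\rho)\le\frac{\kappa p_1}{p_0(1-p_0)}\le\frac{\kappa p_1}{p_0p_\ell}=\frac{C\,(B')^{1-\ell}}{p_0}.
\]
So $\Lambda(B)\le CB^{1-\ell}$, and \eqref{eq:two} gives $\gamma(K)\le C(K-K_0)^{1-\ell}$ for $K\geq 2K_0$.

\emph{Lower bound, step 1: the derivative of $V_\theta$.} Let $X\ne0$ be a traceless Hermitian solution. Fix a time $t$ at which the equation holds and $V_\theta(X(t))$ is differentiable. Let $\rho=\operatorname{diag}(p_i)$ be a minimizer in \eqref{eq:V}, and put $u_i=x_i/p_i$. Scale $X$ so that $\sum_ip_iu_i^2=1$. The Lagrange condition and $\Tr X=0$ read
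\begin{equation}\label{eq:lag}
u_i^2=1+\theta d-\theta/p_i,\qquad\sum_ip_iu_i=0 .
\end{equation}
For small $|h|$ we have $V_\theta(X(t+h))\le\|X(t+h)\|^2_{\theta,\rho+h\cL_t(\rho)}$, with equality at $h=0$. The two sides thus have the same derivative there. By \eqref{eq:RS}, \eqref{eq:comm} and \eqref{eq:det},
\[
-\tfrac{d}{dt}\log V_\theta(X)\ge Q+\theta(c-K),\qquad c=c(\rho).
\]
By the bounds in \eqref{eq:V}, it suffices to show that the right side is at least $(2C-o(1))K^{1-\ell}$, uniformly over all orthonormal bases and all $p,u$ satisfying \eqref{eq:lag}.

Suppose not. Then for some $C'<2C$, along a sequence $K\to\infty$,
\begin{equation}\label{eq:contra}
Q+\theta(c-K)\le C'K^{1-\ell}.
\end{equation}
In particular $Q=O(K^{1-\ell})$ and $c=O(K)$.

\emph{Step 2: the basis tends to the Fock basis.} Pass to a subsequence along which the basis and the bounded numbers $u_i$ converge, and each $K^np_i$ with $0\le n\le\ell-1$ converges in $[0,\infty]$. Let $S_n$ be the set of $i$ with $\lim K^np_i>0$. These sets increase with $n$.

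For $i\in S_{\ell-1}$ we have $\theta/p_i\to0$, so $u_i\to\pm1$ by \eqref{eq:lag}. Let $W_n^\pm$ be the span of the limiting basis vectors with $i\in S_n$ and $u_i\to\pm1$. Then $W^+_{\ell-1}\perp W^-_{\ell-1}$. The second condition in \eqref{eq:lag} shows that each sign carries limiting mass $\frac12$ in $S_0$.

Suppose that $j\in S_n$ with $n\le\ell-2$, and that $\lim r_{ij}>0$. Since $p_i\ge r_{ij}p_j/c$, we get $i\in S_{n+1}$. The limits of $u_i$ and $u_j$ agree, since otherwise $K^nQ$ would stay bounded away from zero. Hence
\[
\ba W_n^\pm\subseteq W_{n+1}^\pm\qquad(0\le n\le\ell-2).
\]
By Lemma V.1, after changing the sign of $u$ if necessary, $\q\ell\in W_0^+$ and $\q0\in W_0^-$.

It follows that $W_n^+$ contains $\q{\ell-n},\dots,\q\ell$ for $n\le \ell-1$. Conversely, each $v\in W_n^+$ satisfies $\qd0\ba^j\q v=0$ for $j\le\ell-1-n$. So $W_n^+$ is exactly the span of these Fock states. The limiting basis is therefore the Fock basis, up to order and phases. Labeling it accordingly, we have
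\[
p_\ell\to\tfrac12,\qquad u_1\to1,\qquad u_0\to-1,\qquad r_{j-1,j}\to\kappa j .
\]

\emph{Step 3: conclusion.} The term $(i,j)=(0,1)$ gives $Q\ge(4-o(1))\kappa p_1$. The arithmetic--geometric mean inequality gives
\[
\Big(\frac{c}{\ell-1}\Big)^{\ell-1}\ge\prod_{j=2}^{\ell}r_{j-1,j}\frac{p_j}{p_{j-1}}=\big(1+o(1)\big)\frac{\kappa^{\ell-1}\ell!}{2p_1}.
\]
Together these give $(1+o(1))Q\ge2Cc^{1-\ell}$. Using $Q=O(K^{1-\ell})$ and then convexity,
\[
Q+o(K^{1-\ell})\ge2Cc^{1-\ell}\ge2CK^{1-\ell}-\theta(c-K).
\]
This contradicts \eqref{eq:contra}.
\end{pf}

\subsection{Which Petz metrics can be made strict}

We return to the whole family \eqref{eq:petz}. The first step is a Poincar\'e inequality that is uniform over states of bounded cost, however small their eigenvalues are.

\begin{stmt}{Lemma V.3}
For each $B\ge K_0$ there is $\epsilon>0$, depending only on $\bar n,\kappa,B$, such that $\cE_\rho(G)\ge\epsilon\Tr(\rho G^2)$ whenever $\rho$ is a full-rank state with $c(\rho)\le B$, $G=G^\dagger$ and $\Tr(\rho G)=0$.
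\end{stmt}

\begin{pf}
Constants $C$ in this proof depend only on $\bar n,\kappa,B$. Let $S=\rho^{1/2}$ and $A=S^{-1}\ba S$, so that $\kappa\|A\|_2^2=c(\rho)\le B$. The identity
\[
[G,\ba^n]S=\sum_{j=0}^{n-1}\ba^j\,[G,\ba]S\,A^{n-1-j}
\]
gives $\|[G,\ba^n]S\|_2^2\le C\cE_\rho(G)$ for $n\le\bar n$. Since $G$ is Hermitian,
\[
S[G,(\ba^\dagger)^j\ba^n]S=(\ba^jS)^\dagger[G,\ba^n]S-([G,\ba^j]S)^\dagger\ba^nS ,
\]
so this operator also has squared Hilbert--Schmidt norm at most $C\cE_\rho(G)$.

The operators $(\ba^\dagger)^j\ba^n$ with $j,n\le\bar n$ span all matrices. Indeed $\q0\qd0=\sum_n\frac{(-1)^n}{n!}(\ba^\dagger)^n\ba^n$, and $\q i\qd j$ is a multiple of $(\ba^\dagger)^i\q0\qd0\ba^j$. Therefore
\[
C\cE_\rho(G)\ge\sum_{i,j}\big\|S\,[G,\q i\qd j]\,S\big\|_2^2=2\Tr(\rho G^2)-2(\Tr\rho G)^2,
\]
where the equality follows by expanding the square.
\end{pf}

At a full-rank equilibrium, \eqref{eq:det} gives $c(\rho_\infty)\le K$. So Lemma V.3 shows that the Bures Lyapunov function of \cite{RS} decays exponentially, at a rate depending only on $\bar n,\kappa,K$. For moving base points and general metrics we have the following criterion.

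\begin{stmt}{Theorem V.4}
Fix $\bar n\ge1$, $\kappa>0$, $K\ge K_0$, and a Petz metric $g^m$ with function $f$. The following are equivalent.

(a) There are $\theta\ge0$ and $\beta>0$ such that
\[
\tfrac{d}{dt}\big[\det(d\rho)^{-\theta}g^m_\rho(X)\big]\le-\beta\det(d\rho)^{-\theta}g^m_\rho(X)
\]
for all full-rank states $\rho$ and traceless Hermitian $X$, along every $K$-admissible equation.

(b) The number $\displaystyle\alpha=\inf_{0<x\le1}\frac{(xf(x))'}{f(x)}$ is positive.
\end{stmt}

\begin{pf}
From \eqref{eq:petz},
\begin{equation}\label{eq:xf}
2\,(xf(x))'=\int\frac{m(ds)}{(sx+1)^2}+I(x),\qquad I(x)=\int\frac{s\,m(ds)}{(s+x)^2}.
\end{equation}
Since also $f'\le0$, the function $(xf)'/f=1+xf'/f$ is continuous on $(0,1]$ with values in $(0,1]$.

\emph{(b) implies (a).} Put $m_0=m([0,1])$ and $m_1=\int s\,m(ds)$. We have $m_1>0$, because a measure concentrated at $0$ gives $(xf)'/f=x/(1+x)$ and $\alpha=0$. For $x\le1$ we have $I(x)\ge m_1/4$, so \eqref{eq:xf} yields
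\begin{equation}\label{eq:I}
2\alpha f(x)\le m_0+I(x)\le5\,(m_0/m_1)\,I(x).
\end{equation}

Assume first that $c(\rho)\le2K$, and take $\epsilon$ from Lemma V.3 with $B=2K$. Write $\omega_s=G_1+\mathrm{i}G_2$ with $G_1,G_2$ Hermitian. Both have mean zero in $\rho$, since $(1+s)\Tr(\rho\,\omega_s)=\Tr X=0$. The parallelogram law and Lemma V.3 give
\[
s\,\cE_\rho(\omega_s)+\cE_\rho(\omega_s^\dagger)\ge2s\big(\cE_\rho(G_1)+\cE_\rho(G_2)\big)
\ge s\epsilon\Tr\rho(\omega_s^\dagger\omega_s+\omega_s\omega_s^\dagger)
=\epsilon\sum_{i,j}|X_{ij}|^2\frac{s\,(p_i+p_j)}{(p_i+sp_j)^2}.
\]
Integrate against $m$ and symmetrize the coefficients in $i,j$. For $x=p_i/p_j\le1$, the coefficient of $|X_{ij}|^2$ is then at least $\epsilon I(x)/(2p_j)$. In \eqref{eq:petz} the corresponding symmetric coefficient is $f(x)/p_j$. By \eqref{eq:RS} and \eqref{eq:I},
\[
\tfrac{d}{dt}g^m_\rho(X)\le-2\beta\,g^m_\rho(X),\qquad\beta=\frac{\epsilon\,\alpha\,m_1}{10\,m_0}.
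\]
Now choose $\theta=\beta/K$. By \eqref{eq:det}, the logarithm of the weight grows at rate at most $\beta$, which proves (a) where $c(\rho)\le2K$. Where $c(\rho)>2K$, it decreases at rate at least $\beta$, while $g^m$ does not increase.

\emph{(a) implies (b).} Consider pure loss, with $H=0$ and no $M_l$. Take $\rho$ diagonal in the Fock basis with $p_n\propto x^n$, and $X=\q0\qd1+\q1\qd0$. Then $\cD X=-\frac\kappa2X$ and $g^m_\rho(X)=2f(p_1/p_0)/p_0$. The state stays diagonal, and at the initial time $\frac{d}{dt}\log p_n=-\kappa n+O(x)$ as $x\to0$. Hence
\[
\tfrac{d}{dt}\log g^m_\rho(X)=-\kappa\,\frac{(xf(x))'}{f(x)}+O(x).
\]
For small $x$ the determinant decreases, so the weight does not decrease. Thus (a) forces $\liminf_{x\to0}(xf)'/f\ge\beta/\kappa$. Continuity and positivity on $(0,1]$ then give $\alpha>0$.
\end{pf}

Condition (b) holds for the Bures metric, $f(x)\propto1/(1+x)$, for the Kubo--Mori metric, $f(x)=\log x/(x-1)$, and for the $\chi^2$ metric. It fails for the metric $\Tr(X\rho^{-1}X)$, which is the opposite extreme to the Bures metric in the Petz family.

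\section{Conclusion}

For channels of finite depth, a power of the determinant turns the nonincrease of the $\chi^2$ metric into a uniform strict contraction. Minimizing over the base point then gives a Lyapunov function for equilibria of any rank. The dissipation of this metric is itself an admissible Lindblad generator, which is why the resulting rate is optimal within a factor $2$ for strong additional dissipation. For photon loss with $\bar n\ge2$, the Lyapunov function is asymptotically optimal.

The results are restricted to finite dimension, and they do not cover equations whose convergence relies on a particular Hamiltonian. The optimal value of $\gamma(K_0)$ for general channels, asked for in \cite{WMT}, remains open. Other functions of the spectrum of $\rho$ may give better weights than the determinant in that regime.

\end{document}
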